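\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GU}{\mathrm{Gap}_{\mathrm{U}}}
\newcommand{\GL}{\mathrm{Gap}_{\mathrm{L}}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{Fractional Subadditivity of Submodular Functions: Metric Stability and the Doubling Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fractional partition of a finite set defines a pseudometric: the distance from $x$ to $y$ is the weight of the sets that contain $x$ but not $y$. Jakhar, Kurri, Chillara, and Prabhakaran (2025) showed that a gap of at most $\varepsilon$ in the fractional subadditivity of a submodular function bounds the dependence between one element and the rest by $\varepsilon/\sigma$, where $\sigma>0$ is the smallest distance. We prove a stability theorem that involves neither $\sigma$ nor the size of the ground set. For every $1$-Lipschitz function $u$, the dependence across the level sets of $u$, integrated over all levels, is at most $C\sqrt{1+k}\,\varepsilon$. Here $C$ is an absolute constant and $k$ is the doubling dimension of the support of $u$. A Lipschitz condition is necessary for every fractional partition, and a known Reed--Muller construction shows that the order $\sqrt{1+k}$ cannot be lowered in general. When the ground set has bounded doubling dimension, it follows that any two bases of the function are within earthmover distance $O(\varepsilon)$, and that the ground set splits into blocks of diameter at most $r$ such that every union of blocks has dependence $O(\varepsilon/r)$ on its complement. We give consequences for entropy, matroids, and determinants.
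\end{abstract}

\section{Introduction}
Entropy, matroid rank, and the logarithms of the principal minors of a positive definite matrix are all submodular set functions~\cite{Fujishige05}. Many of the standard inequalities for these quantities have a common source, the fractional subadditivity of submodular functions~\cite{MadimanT10}. Han's inequality~\cite{Han78}, Shearer's lemma~\cite{ChungGFS86}, and the determinantal inequalities of Hadamard and Fischer are obtained in this way. Modular functions attain equality, which raises the question of what can be said about a function that nearly does.

Ellis, Friedgut, Kindler, and Yehudayoff~\cite[Lemma~9]{EllisFKY16} gave an answer for Shearer's lemma. Jakhar, Kurri, Chillara, and Prabhakaran~\cite[Theorem~3]{JakharKCP25} extended it to all submodular functions $f$ on an $n$-element set $V$ with $f(\emptyset)=0$. In terms of the dependence $I_f(A)=f(A)+f(A^{\mathrm c})-f(V)$ across a cut, their theorem says that a gap of at most $\varepsilon$ forces $I_f(\{x\})\le\varepsilon/\sigma$ for each $x$. The parameter $\sigma$ is the least weight with which the family separates an ordered pair of elements. The same authors later studied stability for the strong, conditional form of Han's inequality~\cite{JakharKCP26}.

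Cuts other than singletons have been treated in complexity theory and optimization. Razborov~\cite{Razborov92} proved that submodular complexity measures grow at most linearly in the number of variables. Chekuri, Ueltzen, and Vondr\'ak~\cite[Lemma~2.5]{ChekuriUV26} proved that $I_f(A)\le\sum_jI_f(S_j)$ whenever $A$ is a Boolean combination of the sets $S_j$. Applied to a random subfamily, their lemma bounds each cut by $O(\varepsilon\log n/\sigma)$ when the upper and lower gaps are both at most $\varepsilon$. Their Reed--Muller example~\cite[Theorem~2.12]{ChekuriUV26} shows that a factor of order $\sqrt{\log n}$ can be necessary.

These bounds treat one cut at a time, and a single poorly separated pair weakens all of them. We use the separation weights of all pairs together. They form a pseudometric $d$ on $V$, and we show that its geometry governs stability. Suppose that either one of the two gaps is at most $\varepsilon$. Our results are the following.
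\begin{itemize}
\item For every function $u$ that is $1$-Lipschitz for $d$, we prove $\int I_f(\{u>r\})\,dr\le C\sqrt{1+k}\,\varepsilon$, where $k$ is the doubling dimension of the support of $u$ (Theorem~\ref{thm:main}). Thus one gap pays for an entire chain of cuts, however many distance scales the chain involves.
\item The Lipschitz constant of $u$ is a lower bound on the best possible constant for every fractional partition, and the order $\sqrt{1+k}$ is attained by the example of~\cite{ChekuriUV26} (Theorem~\ref{thm:sharp}).
\item If $(V,d)$ has bounded doubling dimension, then $f$ is within $O(\varepsilon/\sigma)$ of a modular function on all sets (when $\sigma>0$), and its base polytope has earthmover diameter $O(\varepsilon)$ (Corollary~\ref{cor:bases}). Under the same assumption, $V$ splits into weakly dependent blocks of any prescribed diameter (Corollary~\ref{cor:blocks}).
\item We specialize the main bound to entropy, matroid rank, and determinants (Corollaries~\ref{cor:entropy}--\ref{cor:det}).
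\end{itemize}

\section{Preliminaries}
\textit{Notation}: The ground set is $V=[1:n]=\{1,\dots,n\}$ with $n\ge2$. We write $A^{\mathrm c}=V\setminus A$, and $\one_A\in\R^V$ is the indicator vector of $A$. For $u\in\R^V$, we put $u_+=\max(u,0)$, $u_-=\max(-u,0)$, and $\supp u=\{x:u(x)\ne0\}$. A vector $b\in\R^V$ is identified with the modular function $b(A)=\sum_{x\in A}b(x)$. Throughout, $\cF$ is a finite family of subsets of $V$, possibly with repetitions.

\begin{definition}[Submodular Functions and Bases~\cite{Fujishige05}]
A function $f:2^V\to\R$ is submodular if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T\subseteq V$. When $f(\emptyset)=0$, a base of $f$ is a vector $b\in\R^V$ with $b(V)=f(V)$ and $b(A)\le f(A)$ for all $A$.
\end{definition}

Every such $f$ has a base~\cite{Fujishige05}. The function
\begin{align}
I_f(A)=f(A)+f(A^{\mathrm c})-f(V)
\end{align}
is nonnegative, submodular, and invariant under complementation. For $u\in\R^V$, define
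\begin{align}
W_f(u)=\int_{-\infty}^{\infty}I_f(\{x:u(x)>r\})\,dr .
\end{align}
If $A_1\subset\dots\subset A_m$ and $c_1,\dots,c_m\ge0$, then
\begin{align}\label{eq:chain}
W_f\Big(\sum_jc_j\one_{A_j}\Big)=\sum_jc_jI_f(A_j).
\end{align}

\begin{definition}[Fractional Partition and Separation Metric]
A function $\gamma:\cF\to[0,\infty)$ is a fractional partition if $\sum_{S\in\cF}\gamma(S)\one_S=\one_V$. Its separation metric is
\begin{align}
d(x,y)=\sum_{S\in\cF:\,x\in S,\,y\notin S}\gamma(S).
\end{align}
\end{definition}

Since $d(x,y)=1-\sum_{S\ni x,y}\gamma(S)$ is symmetric,
\begin{align}\label{eq:cutmetric}
d(x,y)=\tfrac12\sum_{S\in\cF}\gamma(S)\,|\one_S(x)-\one_S(y)| .
\end{align}
Hence $d$ is a pseudometric of diameter at most $1$. We allow distinct points to be at distance zero. All metric notions below refer to $d$.

\begin{definition}[Doubling Dimension~\cite{GuptaKL03}]
For $A\subseteq V$, $\dim(A)$ is the least $k\ge0$ such that, for every $r>0$, each subset of $A$ of diameter at most $r$ is a union of at most $2^k$ sets of diameter at most $r/2$.
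\end{definition}

The dimension is monotone under inclusion, and $\dim(A)\le\log_2|A|$ for nonempty $A$. Let $\dim(A)\le k$ and $0<s\le R$. If $P\subseteq A$ has diameter at most $R$ and its points are at pairwise distances greater than $s$, then repeated halving gives
\begin{align}\label{eq:packing}
|P|\le(2R/s)^k .
\end{align}

For a fixed fractional partition $\gamma$, the two gaps are
\begin{align}
\GU(f)&=\sum_{S\in\cF}\gamma(S)f(S)-f(V),\\
\GL(f)&=f(V)-\sum_{S\in\cF}\gamma(S)\big(f(V)-f(S^{\mathrm c})\big).
\end{align}

\begin{theorem}[\cite{MadimanT10}]
For every submodular $f$ with $f(\emptyset)=0$ and every fractional partition, both gaps are nonnegative.
\end{theorem}

The next theorem is the one that we strengthen.

\begin{theorem}[{\cite[Theorem~3]{JakharKCP25}}]\label{thm:old}
Let $f$ be submodular with $f(\emptyset)=0$, and let $\gamma$ be a fractional partition with $\sigma=\min_{x\ne y}d(x,y)>0$. If either gap is at most $\varepsilon$, then $I_f(\{x\})\le\varepsilon/\sigma$ for every $x\in V$.
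\end{theorem}

\section{Stability in the Separation Metric}
Our main result bounds $W_f$ on all Lipschitz functions.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f:2^V\to\R$ be submodular with $f(\emptyset)=0$, and let $\gamma$ be a fractional partition with separation metric $d$. Suppose that $\GU(f)\le\varepsilon$ or $\GL(f)\le\varepsilon$.
\begin{enumerate}
\item If $u\in\R^V$ satisfies $|u(x)-u(y)|\le d(x,y)$ for all $x,y\in V$, then
\begin{align}\label{eq:main}
W_f(u)\le C\sqrt{1+\dim(\supp u)}\;\varepsilon .
\end{align}
\item If $u=d(x,\cdot)$ for some $x\in V$, then $W_f(u)\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part~2) contains Theorem~\ref{thm:old} with its exact constant, because the levels $0\le r<\sigma$ contribute $\sigma I_f(\{x\})$ to $W_f(u)$. It is elementary, and it uses the splitting of $\cF$ from~\cite[Remark~13]{EllisFKY16}. Part~1) is the main assertion. Its special case $u=\sigma\one_{\{x\}}$ is Theorem~\ref{thm:old} up to the constant $C$, which we have not tried to optimize.
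\end{remark}

To prove part~1), we replace the weights $\gamma(S)$ by variables $t_S\ge0$ and deform $u$ so that it remains Lipschitz for the resulting metrics. A small multiple of this deformation is added to $\sum_St_S\one_S$, and a smoothed Lov\'asz extension of $f$ is evaluated at the sum. After averaging over the multiple, we obtain a subsolution for $\sum_St_S\partial_S^2$, the generator of Feller's branching diffusion. A maximum principle then gives~\eqref{eq:main}. The doubling dimension enters only through the second derivatives of the deformation.

Our use of the signs of mixed second derivatives is borrowed from the Gaussian comparison method of Slepian and Kahane~\cite{Slepian62,Kahane86}. The deformation is an extension of Whitney type~\cite{Whitney34}, built from nets at all scales; see~\cite{LeeN05,BrueDS21} for first-order extension theorems on doubling spaces. Appendices~\ref{app:comparison} and~\ref{app:extension} prove the two lemmas that we need, and Appendix~\ref{app:main} combines them.

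The next theorem shows that both the metric and the dimension belong in~\eqref{eq:main}.

\begin{theorem}\label{thm:sharp}
\hspace{0.5em}
\begin{enumerate}
\item For every fractional partition and all $x\ne y$, there is a matroid rank function $f$ with both gaps equal to $d(x,y)$ and with $W_f(u)=|u(x)-u(y)|$ for all $u$.
\item For every even integer $k\ge0$, there are a ground set, a fractional partition, a binary matroid rank function $f$ with both gaps equal to some $\varepsilon>0$, and a $1$-Lipschitz function $u$ such that $\dim(\supp u)=k$ and $W_f(u)\ge\frac12\sqrt{1+k}\,\varepsilon$.
\end{enumerate}
\end{theorem}

The construction in part~2) is that of~\cite[Theorem~2.12]{ChekuriUV26}. Both parts are verified in Appendix~\ref{app:sharp}.

\begin{remark}
Fix any $\gamma$ and any $u$, and let $\Lambda$ be the least constant for which $W_f(u)\le\Lambda\,\GU(f)$ holds for all submodular $f$ with $f(\emptyset)=0$. Theorems~\ref{thm:main} and~\ref{thm:sharp} give
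\begin{align*}
\mathrm{Lip}(u)\le\Lambda\le C\sqrt{1+\dim(\supp u)}\;\mathrm{Lip}(u).
\end{align*}
In bounded doubling dimension, this determines up to a constant factor which weighted chains of cuts~\eqref{eq:chain} are controlled by the gap.
\end{remark}

\begin{example}[Boxes on a torus]
Fix $q\ge1$. Let $V=(\mathbb Z/2L\mathbb Z)^q$, let $\cF$ consist of the translates of $\{0,\dots,L-1\}^q$, and let $\gamma\equiv L^{-q}$. With $|\cdot|$ denoting cyclic distance,
\begin{align*}
d(x,y)=1-\prod_{j=1}^q\Big(1-\frac{|x_j-y_j|}{L}\Big).
\end{align*}
This lies between $\|x-y\|_\infty/L$ and $\|x-y\|_1/L$. Thus $\sigma=1/L$, and $\dim(V)$ is bounded in terms of $q$ alone. Theorem~\ref{thm:old} gives $I_f(\{x\})\le L\varepsilon$, which is tight by part~1) of Theorem~\ref{thm:sharp}.

Now take any nonempty $A\subseteq V$, and let $A_r$ be the set of points within $r$ lattice steps of $A$. Applying~\eqref{eq:main} to the lattice distance from $A$, divided by $L$, gives
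\begin{align*}
\sum_{r=0}^{\infty}I_f(A_r)\le C_q\,L\varepsilon ,
\end{align*}
where $C_q$ depends only on $q$. The whole sum obeys a bound of the same order as one singleton. It can have order $L$ nonzero terms, so even a bound of $\varepsilon/\sigma$ for every individual cut would give only $O(L^2\varepsilon)$.
\end{example}

We now state two senses in which $f$ is close to modular. For bases $b$ and $b'$, let $\mathrm{EMD}(b,b')$ be the earthmover distance, that is, the least cost of transporting $(b-b')_+$ to $(b-b')_-$ when moving unit mass from $x$ to $y$ costs $d(x,y)$.

\begin{corollary}\label{cor:bases}
Under the hypotheses of Theorem~\ref{thm:main}, let $b$ and $b'$ be bases of $f$.
\begin{enumerate}
\item If $\emptyset\ne A\ne V$ and $\sigma_A=\min_{x\in A,\,y\notin A}d(x,y)>0$, then
\begin{align*}
0\le f(A)-b(A)\le I_f(A)\le\frac{C\sqrt{1+\dim(A)}}{\sigma_A}\,\varepsilon .
\end{align*}
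\item $\mathrm{EMD}(b,b')\le C\sqrt{1+\dim(V)}\,\varepsilon$.
\end{enumerate}
\end{corollary}

When $\sigma$ is tiny or zero, $f$ can be far from modular despite a small gap. In bounded dimension, we can still group nearby elements so that little dependence remains between the groups.

\begin{corollary}\label{cor:blocks}
Under the hypotheses of Theorem~\ref{thm:main}, let $k=\dim(V)$. For every $r>0$, there is a partition of $V$ into blocks of diameter at most $r$ such that every union $U$ of blocks satisfies
\begin{align*}
I_f(U)\le32\,C\,16^k\sqrt{1+k}\;\frac{\varepsilon}{r}.
\end{align*}
\end{corollary}

Corollaries~\ref{cor:bases} and~\ref{cor:blocks} are proved in Appendix~\ref{app:cor}.

\section{Implications for Entropy, Matroid Rank, and Determinants}
Fix a fractional partition $\gamma$. Call a chain $A_1\subset\dots\subset A_m\subseteq V$ with weights $c_j\ge0$ \emph{admissible} if
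\begin{align*}
\sum_{j:\,x\in A_j,\,y\notin A_j}c_j\le d(x,y)\qquad\text{for all }x,y\in V .
\end{align*}
In other words, the chain separates no pair with more weight than $\gamma$ does. The proofs for this section are also in Appendix~\ref{app:cor}.

\subsection{Implications for Entropy}
For entropy, the upper gap is the $(\cF,\gamma)$-mutual information introduced in~\cite{JakharKCP25}. It controls ordinary mutual information along every admissible chain.

\begin{corollary}\label{cor:entropy}
Let $X_1,\dots,X_n$ be discrete random variables with finite entropies. For every admissible chain, with $k=\dim(A_m)$,
\begin{multline*}
\sum_{j=1}^mc_j\,I(X_{A_j};X_{A_j^{\mathrm c}})\\
\le C\sqrt{1+k}\,\Big(\sum_{S\in\cF}\gamma(S)H(X_S)-H(X_V)\Big).
\end{multline*}
\end{corollary}

\subsection{Implications for Matroid Rank}
\begin{corollary}\label{cor:matroid}
Let $f$ be the rank function of a matroid on $V$, and suppose that either gap is at most $\varepsilon$. For any two bases $B,B'$ of the matroid, there is a bijection $\pi:B\setminus B'\to B'\setminus B$ with
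\begin{align*}
\sum_{x\in B\setminus B'}d(x,\pi(x))\le C\sqrt{1+\dim(V)}\;\varepsilon .
\end{align*}
\end{corollary}

When $\varepsilon=0$ and $\sigma>0$, the matroid therefore has only one basis. This is the equality condition of~\cite[Corollary~4]{JakharKCP25}.

\subsection{Implications for Determinants}
Write $M(S)$ for the principal submatrix of $M$ indexed by $S$, and $|\cdot|$ for the determinant, with $|M(\emptyset)|=1$.

\begin{corollary}\label{cor:det}
Let $M$ be a real positive definite $n\times n$ matrix. For every admissible chain, with $k=\dim(A_m)$,
\begin{multline*}
\sum_{j=1}^mc_j\log\frac{|M(A_j)|\,|M(A_j^{\mathrm c})|}{|M|}\\
\le C\sqrt{1+k}\,\log\frac{\prod_{S\in\cF}|M(S)|^{\gamma(S)}}{|M|}.
\end{multline*}
\end{corollary}

Each logarithm on the left is the deficit in Fischer's inequality for the corresponding cut.

\appendices

\section{A Comparison Principle}\label{app:comparison}
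Let $f$ be submodular with $f(\emptyset)=0$, and let $\gamma$ be a fractional partition. Choose a base $b$ and put $g=f-b$. Then $g$ is submodular, $g(\emptyset)=g(V)=0$, and
\begin{align}\label{eq:gapg}
\GU(f)=\sum_{S\in\cF}\gamma(S)g(S).
\end{align}
The Lov\'asz extension
\begin{align*}
\hat g(v)=\int_{-\infty}^\infty g(\{v>r\})\,dr,\qquad v\in\R^V,
\end{align*}
is convex and positively homogeneous~\cite{Lovasz83}. It is therefore subadditive and Lipschitz. The integral formula gives $\hat g(\one_S)=g(S)$ and, for $c\in\R$,
\begin{align}
\hat g(v+c\one_V)&=\hat g(v),\label{eq:shift}\\
\hat g(v\vee v')+\hat g(v\wedge v')&\le\hat g(v)+\hat g(v'),\label{eq:lattice}\\
W_f(v)&=\hat g(v)+\hat g(-v).\label{eq:width}
\end{align}
Here $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

For $t=(t_S)_{S\in\cF}\in\R^{\cF}$, write $\partial_S=\partial/\partial t_S$ and
\begin{gather*}
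v_t=\sum_St_S\one_S,\qquad\cL=\sum_St_S\,\partial_S^2,\\
d_t(x,y)=\tfrac12\sum_St_S|\one_S(x)-\one_S(y)| .
\end{gather*}
At $t=\gamma$, we have $v_t=\one_V$ and, by~\eqref{eq:cutmetric}, $d_t=d$.

\begin{lemma}\label{lem:comparison}
Let $K>0$ and $p\ge1$. Let $\varphi=(\varphi_x)_{x\in V}:\R^{\cF}\to\R^V$ be a bounded $C^2$ map. Suppose that, for all $t\in[0,\infty)^{\cF}$, $x,y\in V$, and $S\in\cF$,
\begin{gather}
|\varphi_x(t)-\varphi_y(t)|\le Kd_t(x,y),\label{eq:h1}\\
|\partial_S\varphi_x(t)|\le K,\qquad|\cL\varphi_x(t)|\le Kp.\label{eq:h2}
\end{gather}
Then $W_f(\varphi(\gamma))\le16K\sqrt p\;\GU(f)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Convolving $\hat g$ with a smooth probability density of sufficiently small compact support gives a smooth function $\Psi$ with $|\Psi-\hat g|\le\eta$ everywhere. Properties~\eqref{eq:shift} and~\eqref{eq:lattice} pass to $\Psi$. By the first, the rows of $\nabla^2\Psi$ sum to zero. By the second, $c_{xy}:=-\partial_x\partial_y\Psi\ge0$ for $x\ne y$. Writing $\Delta_{xy}v=v(x)-v(y)$, we therefore have
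\begin{align}\label{eq:laplacian}
\langle v,\nabla^2\Psi\,v'\rangle=\sum_{x<y}c_{xy}\,\Delta_{xy}v\;\Delta_{xy}v' .
\end{align}

Let $\theta=1/(4K\sqrt p)$, let $\xi$ be uniform on $[-1,1]$, and define
\begin{align*}
U(t)=\E\,\Psi\big(v_t+\theta\xi\varphi(t)\big).
\end{align*}
We first show that $\cL U\ge0$ on $[0,\infty)^{\cF}$. All derivatives of $\Psi$ below are evaluated at $v_t+\theta\xi\varphi(t)$. By the chain rule and~\eqref{eq:laplacian},
\begin{align}
\cL U={}&\E\sum_{x<y}c_{xy}\sum_St_S\big(\Delta_{xy}\one_S+\theta\xi\,\Delta_{xy}\partial_S\varphi\big)^2\nonumber\\
&+\theta\,\E\big[\xi\,\langle\nabla\Psi,\cL\varphi\rangle\big].\label{eq:LU}
\end{align}
Put $J=\E\sum_{x<y}c_{xy}d_t(x,y)\ge0$. If $S$ contains exactly one of $x$ and $y$, the square in~\eqref{eq:LU} is at least $(1-2K\theta)^2\ge1/4$. These sets have total $t$-weight $2d_t(x,y)$. Hence the first term of~\eqref{eq:LU} is at least $J/2$.

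Integration by parts gives $\E[\xi\psi(\xi)]=\frac12\E[(1-\xi^2)\psi'(\xi)]$ for every $C^1$ function $\psi$. The second term of~\eqref{eq:LU} thus equals
\begin{align*}
\frac{\theta^2}{2}\,\E\Big[(1-\xi^2)\sum_{x<y}c_{xy}\,\Delta_{xy}\varphi\;\Delta_{xy}\cL\varphi\Big].
\end{align*}
By~\eqref{eq:h1} and~\eqref{eq:h2}, its absolute value is at most $\theta^2K^2pJ=J/16$. This proves $\cL U\ge0$.

Next, put $|t|=\sum_St_S$ and consider
\begin{align*}
G(t)=U(t)-\sum_St_Sg(S)-\eta\sqrt{|t|},\qquad t\in[0,\infty)^{\cF}.
\end{align*}
Because $\hat g$ is subadditive and positively homogeneous and $\varphi$ is bounded, $U(t)-\sum_St_Sg(S)$ is bounded above. So $G(t)\to-\infty$ as $|t|\to\infty$, and $G$ attains its maximum at some $t^*$.

Suppose that $t^*\ne0$. For every $S$ with $t^*_S>0$ we have $\partial_S^2G(t^*)\le0$, and hence $\cL G(t^*)\le0$. On the other hand,
\begin{align*}
\cL G(t^*)=\cL U(t^*)+\frac{\eta}{4\sqrt{|t^*|}}>0 .
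\end{align*}
This contradiction shows that $t^*=0$.

By~\eqref{eq:h1}, $\varphi(0)$ is a constant vector. Therefore $G(\gamma)\le G(0)=\Psi(0)\le\eta$, and~\eqref{eq:gapg} gives
\begin{align*}
U(\gamma)\le\GU(f)+\eta\big(1+\sqrt{|\gamma|}\big).
\end{align*}
Finally, $v_\gamma=\one_V$ and $\E\,\xi_+=\E\,\xi_-=1/4$. By~\eqref{eq:shift} and~\eqref{eq:width},
\begin{align*}
U(\gamma)\ge\E\,\hat g\big(\theta\xi\varphi(\gamma)\big)-\eta=\frac\theta4W_f(\varphi(\gamma))-\eta .
\end{align*}
Letting $\eta\to0$ proves the lemma.
\end{proof}

\section{A Smooth Extension Lemma}\label{app:extension}
Let $A\subseteq V$ be nonempty. We represent each $x\in V$ by its vector of distances $z^x=(d(x,a))_{a\in A}$, as in the Fr\'echet embedding. For a $C^2$ function $\psi$ on $\R^A$, and at a point $z\in[0,\infty)^A$, define
\begin{gather*}
N_0(\psi)=\sum_{a\in A}|\partial_a\psi|,\qquad N_1(\psi)=\sum_{a\in A}\sqrt{z_a}\,|\partial_a\psi|,\\
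N_2(\psi)=\sum_{a,a'\in A}\sqrt{z_az_{a'}}\,|\partial_a\partial_{a'}\psi| .
\end{gather*}
If $\psi=F(\psi_1,\dots,\psi_q)$, the chain rule gives
\begin{align}
N_\nu(\psi)&\le\sum_j|\partial_jF|\,N_\nu(\psi_j),\qquad\nu=0,1,\label{eq:cr1}\\
N_2(\psi)&\le\sum_j|\partial_jF|\,N_2(\psi_j)\nonumber\\
&\quad+\sum_{j,l}|\partial_j\partial_lF|\,N_1(\psi_j)N_1(\psi_l).\label{eq:cr2}
\end{align}

\begin{lemma}\label{lem:extension}
There is an absolute constant $K$ with the following property. Let $u:V\to[0,\infty)$ be $1$-Lipschitz with nonempty support $A$, let $k\ge\dim(A)$, and let $\delta>0$. Then there is a bounded $C^2$ function $\Phi:\R^A\to\R$ such that, on $[0,\infty)^A$,
\begin{align}\label{eq:ext1}
N_0(\Phi)\le K,\qquad N_2(\Phi)\le K(k+4),
\end{align}
and such that, for every $x\in V$,
\begin{align}\label{eq:ext2}
u(x)-\delta\le\Phi(z^x)_+\le u(x).
\end{align}
\end{lemma}

\begin{proof}
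We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. In particular, implied constants do not depend on $k$ or $\delta$. Put $p=k+4$.

\emph{Step 1: Nets.} Choose a power of two $s_0\le\min(1,\delta/18)$ that is smaller than every nonzero distance in $V$. The \emph{scales} are the numbers $s_0,2s_0,4s_0,\dots,1$. For each scale $s$, let $P_s$ be a maximal subset of $A$ whose pairwise distances exceed $s$. Every point of $A$ is then within distance $s$ of $P_s$.

An \emph{index} is a pair $i=(a_i,s_i)$ consisting of a scale $s_i$ and a point $a_i\in P_{s_i}$. Write
\begin{align*}
j\succeq i\quad\text{if}\quad d(a_i,a_j)\le18(s_j-s_i).
\end{align*}
This relation is transitive, and $j\succeq i$ implies $s_j\ge s_i$. By~\eqref{eq:packing}, a fixed $i$ has at most $72^k$ indices $j\succeq i$ at any one scale. Hence, for every nonnegative function $\kappa$ on the scales and $q\in\{p/3,p\}$,
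\begin{align}\label{eq:count}
\Big(\sum_{j\succeq i}\kappa(s_j)^q\Big)^{1/q}\le72^3\sum_s\kappa(s),
\end{align}
where we used $q\ge1$ and $k/q\le3$.

Let $h(\zeta)=\zeta^4/(1+\zeta^4)$. For $z\in\R^A$ and $j\succeq i$, define
\begin{align*}
w_{ij}(z)&=s_j\,h\Big(\frac{z_{a_j}-d(a_i,a_j)}{s_j}\Big),\\
D_i(z)&=\Big(s_i^p+\sum_{j\succeq i}w_{ij}(z)^p\Big)^{1/p}.
\end{align*}
The function $D_i$ is $C^2$. It serves as a smoothed distance from $z$ to $z^{a_i}$ at resolution $s_i$. Since $w_{ij}\le s_j$, \eqref{eq:count} gives
\begin{align}\label{eq:Dbound}
s_i\le D_i\lesssim1 .
\end{align}

\emph{Step 2: Geometry of the functions $D_i$.} We claim that, for all indices $i,l$, all $z\in\R^A$, and all $x\in V$,
\begin{align}
d(a_i,a_l)&\le16\max\big(D_i(z),D_l(z)\big),\label{eq:G1}\\
d(a_i,x)&\le16D_i(z^x).\label{eq:G2}
\end{align}
Observe first that if $s_j>2D_i$ and $d(a_i,a_j)\le9s_j$, then
\begin{align}\label{eq:test}
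|z_{a_j}-d(a_i,a_j)|<s_j .
\end{align}
Indeed, $s_j>2s_i$ implies $j\succeq i$. If~\eqref{eq:test} failed, we would have $w_{ij}\ge s_j/2>D_i$, which is impossible.

Suppose that~\eqref{eq:G1} fails, and put $r=d(a_i,a_l)$. The power of two $s\in(r/8,r/4]$ satisfies $2\max(D_i,D_l)<s\le1$, so it is a scale. Choose $j$ with $s_j=s$ and $d(a_i,a_j)\le s$. Then $3s\le d(a_l,a_j)\le9s$. Applying~\eqref{eq:test} to $i$ gives $z_{a_j}<2s$, while applying it to $l$ gives $z_{a_j}>2s$. This proves~\eqref{eq:G1}. If~\eqref{eq:G2} fails, choose $s$ and $j$ in the same way for $r=d(a_i,x)$. Then~\eqref{eq:test} gives $z^x_{a_j}<2s$, whereas $z^x_{a_j}=d(x,a_j)\ge3s$. This proves~\eqref{eq:G2}.

We also claim that, for every $z$ and $i$, there is an index $l$ with
\begin{align}\label{eq:G3}
D_l(z)\lesssim s_l\le2D_i(z).
\end{align}
If $s_i=1$, take $l=i$ and use~\eqref{eq:Dbound}. Otherwise, let $s$ be the largest scale not exceeding $2D_i$. Then $s\ge2s_i$. Moreover, $s>D_i$ or $s=1$, so $D_i\lesssim s$ in both cases. Choose $l$ with $s_l=s$ and $d(a_i,a_l)\le s$. Then $l\succeq i$, and so every $j\succeq l$ satisfies $j\succeq i$.

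The bounds $\frac12\min(1,\zeta^4)\le h(\zeta)\le\min(1,\zeta^4)$ imply $h(\zeta+\zeta')\le16h(\zeta)+8\zeta'^4$. Thus
\begin{align*}
w_{lj}\le16w_{ij}+8s^4/s_j^3\qquad\text{for }j\succeq l .
\end{align*}
By Minkowski's inequality and~\eqref{eq:count},
\begin{align*}
D_l\lesssim s+D_i+\sum_{\text{scales }s'\ge s}s^4/s'^3\lesssim s,
\end{align*}
which proves~\eqref{eq:G3}.

\emph{Step 3: Derivatives of $D_i$.} We show that, on $[0,\infty)^A$,
\begin{align}\label{eq:Dder}
N_0(D_i)\lesssim1,\quad N_1(D_i)\lesssim\sqrt{D_i},\quad N_2(D_i)\lesssim p .
\end{align}
Fix $i$ and $z$, and abbreviate $D=D_i$ and $w_j=w_{ij}$. Let $\zeta_j$ be the argument of $h$ in $w_j$, and put $\lambda_j=h(\zeta_j)^{1/4}$. Then $w_j=s_j\lambda_j^4$, $\lambda_j\asymp\min(1,|\zeta_j|)$, and $z_{a_j}\le s_j(18+|\zeta_j|)$. From
\begin{align*}
h'(\zeta)=\frac{4\zeta^3}{(1+\zeta^4)^2},\qquad h''(\zeta)=\frac{12\zeta^2-20\zeta^6}{(1+\zeta^4)^3},
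\end{align*}
we get $(18+|\zeta_j|)|h'(\zeta_j)|\lesssim\lambda_j^3$ and $(18+|\zeta_j|)|h''(\zeta_j)|\lesssim\lambda_j^2$. Consequently,
\begin{gather}
N_0(w_j)\lesssim\lambda_j,\qquad N_2(w_j)\lesssim\lambda_j,\nonumber\\
N_1(w_j)\lesssim\sqrt{s_j}\,\lambda_j^3=\sqrt{w_j}\,\lambda_j\le\sqrt D\,\lambda_j .\label{eq:wder}
\end{gather}

Put $\omega_j=w_j/D$, so that $\sum_j\omega_j^p\le1$. We have $\omega_j\le\min(1,s_j/D)$ and $\lambda_j\le\min(1,D/s_j)^{1/4}$. Hence $\omega_j\lambda_j\le\kappa(s_j)$, where $\kappa(s)=\min(s/D,D/s)^{1/4}$. The sum of $\kappa$ over the scales is bounded by an absolute constant. H\"older's inequality, with exponents $p/(p-3)$ and $p/3$, and~\eqref{eq:count} give
\begin{align*}
Q:=\sum_{j\succeq i}\omega_j^{p-2}\lambda_j\le\sum_{j\succeq i}\omega_j^{p-3}\kappa(s_j)\lesssim1 .
\end{align*}
As a function of the $w_j$, $D$ has the derivatives $\partial D/\partial w_j=\omega_j^{p-1}$ and
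\begin{align*}
\frac{\partial^2D}{\partial w_j\partial w_l}=\frac{p-1}{D}\big(\omega_j^{p-2}\one_{j=l}-\omega_j^{p-1}\omega_l^{p-1}\big).
\end{align*}
Since $\omega_j,\lambda_j\le1$, \eqref{eq:cr1}, \eqref{eq:cr2}, and~\eqref{eq:wder} yield $N_0(D)\lesssim Q$, $N_1(D)\lesssim\sqrt D\,Q$, and $N_2(D)\lesssim Q+p(Q+Q^2)$. This proves~\eqref{eq:Dder}.

\emph{Step 4: Definition of $\Phi$.} For $D>0$ and $\phi\in\R$, let
\begin{align*}
F_i(D,\phi)=\frac{s_i\,\big(u(a_i)-17D-\phi\big)}{D^2}.
\end{align*}
Define $\Phi(z)$ to be the solution $\phi$ of
\begin{align}\label{eq:implicit}
\sum_i\big(F_i(D_i(z),\phi)_+\big)^p=1 .
\end{align}
As $\phi$ increases, the left side decreases continuously from $\infty$ to $0$, with negative derivative wherever it is positive. The solution is therefore unique. Since $p\ge4$, the left side is $C^2$, and the implicit function theorem shows that $\Phi$ is $C^2$.

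Put $Y_i(z)=F_i(D_i(z),\Phi(z))$. Fix $z$, and call $i$ \emph{active} if $Y_i>0$. At least one index is active, and $Y_i\le1$ for all $i$. Let $m=\min_iD_i$. By~\eqref{eq:G3}, some $l$ has $D_l\lesssim s_l\le2m$. The inequality $Y_l\le1$ gives
\begin{align}\label{eq:philower}
\Phi\ge u(a_l)-17D_l-D_l^2/s_l\ge u(a_l)-C_1m
\end{align}
for an absolute constant $C_1$. Also, $\Phi\le\max u$ because some index is active. Together with~\eqref{eq:Dbound}, this shows that $\Phi$ is bounded.

Let $i$ be active. By~\eqref{eq:philower}, the Lipschitz property of $u$, and~\eqref{eq:G1},
\begin{align*}
0&<u(a_i)-17D_i-\Phi\\
&\le16(D_i+D_l)-17D_i+C_1m\le C_2m-D_i
\end{align*}
for an absolute constant $C_2\ge1$. With $e_i=s_i/m$, every active $i$ thus satisfies
\begin{align}\label{eq:active}
m\le D_i\le C_2m,\qquad0<Y_i\le C_2e_i .
\end{align}
The active indices have scales at most $C_2m$. By~\eqref{eq:G1}, their points $a_i$ form a set of diameter at most $16C_2m$. So~\eqref{eq:packing} allows at most $(32C_2m/s)^k$ active indices at scale $s$, and
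\begin{align}\label{eq:enorm}
\sum_{i\text{ active}}e_i^p\le(32C_2)^k\sum_{s\le C_2m}(s/m)^4\le(32C_2)^p .
\end{align}

\emph{Step 5: Derivatives of $\Phi$.} Fix $z\in[0,\infty)^A$. An inactive index contributes nothing to the first two derivatives of~\eqref{eq:implicit} at $z$, so all sums in this step run over active indices. Let $Z=\sum_iY_i^{p-1}e_i$. By~\eqref{eq:implicit} and~\eqref{eq:active}, $Z\ge1/C_2$. H\"older's inequality and~\eqref{eq:enorm} give
\begin{align}\label{eq:holder}
\sum_iY_i^{p-2}e_i^2\le\Big(\sum_ie_i^p\Big)^{2/p}\lesssim1\lesssim Z .
\end{align}

We have $\partial_\phi F_i=-s_i/D^2$ and $\partial_DF_i=-17s_i/D^2-2F_i/D$. At the point $(D_i,\Phi)$, \eqref{eq:active} therefore shows that
\begin{align}\label{eq:Fder}
-\partial_\phi F_i\asymp e_i/m,\qquad|\partial_DF_i|\lesssim e_i/m,
\end{align}
and that each second partial derivative of $F_i$ is $\lesssim e_i/m^2$ in absolute value. In particular,
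\begin{align*}
T:=-\sum_iY_i^{p-1}\partial_\phi F_i\asymp Z/m .
\end{align*}

Differentiating~\eqref{eq:implicit} once gives
\begin{align*}
T\,\nabla\Phi=\sum_iY_i^{p-1}(\partial_DF_i)\nabla D_i .
\end{align*}
By~\eqref{eq:Dder}, \eqref{eq:active}, and~\eqref{eq:Fder}, it follows that $N_0(\Phi)\lesssim1$ and $N_1(\Phi)\lesssim\sqrt m$. Then~\eqref{eq:cr1} gives $N_1(Y_i)\lesssim e_i/\sqrt m$.

Differentiating~\eqref{eq:implicit} twice gives
\begin{align*}
T\,\nabla^2\Phi={}&(p-1)\sum_iY_i^{p-2}\,\nabla Y_i\nabla Y_i^{\mathsf T}\\
&+\sum_iY_i^{p-1}\big((\partial_DF_i)\nabla^2D_i+R_i\big),
\end{align*}
where
\begin{align*}
R_i={}&(\partial_D^2F_i)\,\nabla D_i\nabla D_i^{\mathsf T}\\
&+(\partial_D\partial_\phi F_i)\big(\nabla D_i\nabla\Phi^{\mathsf T}+\nabla\Phi\nabla D_i^{\mathsf T}\big).
\end{align*}
Multiply the $(a,a')$ entry by $\sqrt{z_az_{a'}}$, take absolute values, and sum. Since $N_1(D_i)\lesssim\sqrt m$ and $N_1(\Phi)\lesssim\sqrt m$, the weighted sum for $R_i$ is $\lesssim e_i/m$. We obtain
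\begin{align*}
T\,N_2(\Phi)\lesssim\frac pm\sum_iY_i^{p-2}e_i^2+\frac{p+1}{m}\,Z\lesssim\frac{pZ}{m},
\end{align*}
where the last step uses~\eqref{eq:holder}. Hence $N_2(\Phi)\lesssim p$, and~\eqref{eq:ext1} follows.

\emph{Step 6: Values of $\Phi$.} Let $x\in V$, and let $i$ be active at $z^x$. By~\eqref{eq:G2},
\begin{align*}
\Phi(z^x)<u(a_i)-17D_i(z^x)\le u(a_i)-d(a_i,x)\le u(x).
\end{align*}
Since $u\ge0$, this proves the upper bound in~\eqref{eq:ext2}. The lower bound is trivial if $x\notin A$. If $x\in A$, the choice of $s_0$ provides $a\in P_{s_0}$ with $d(x,a)=0$. For $i=(a,s_0)$, all the $w_{ij}$ vanish at $z^x$, so $D_i(z^x)=s_0$. Now $Y_i\le1$ gives $\Phi(z^x)\ge u(a)-18s_0\ge u(x)-\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The function $f^*(S)=f(S^{\mathrm c})-f(V)$ is submodular and satisfies $f^*(\emptyset)=0$, $I_{f^*}=I_f$, and $\GU(f^*)=\GL(f)$. We may therefore assume that $\GU(f)\le\varepsilon$.

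\emph{Proof of Part 1).} Splitting the integral that defines $W_f$ at $r=0$, and using $I_f(A)=I_f(A^{\mathrm c})$, we get
\begin{align}\label{eq:split}
W_f(v)=W_f(v_+)+W_f(v_-),\qquad v\in\R^V .
\end{align}
Suppose first that $u\ge0$ and that $A=\supp u$ is nonempty. Let $k\ge\dim(A)$, $p=k+4$, and $\delta>0$. Take $\Phi$ from Lemma~\ref{lem:extension}, and define
\begin{align*}
\varphi_x(t)=\Phi\big((d_t(x,a))_{a\in A}\big).
\end{align*}
This map is bounded and $C^2$. We check the other hypotheses of Lemma~\ref{lem:comparison} at a point $t\in[0,\infty)^{\cF}$.

Since $d_t$ is a pseudometric, $|d_t(x,a)-d_t(y,a)|\le d_t(x,y)$ for all $a$. The bound $N_0(\Phi)\le K$ holds on the convex set $[0,\infty)^A$, so~\eqref{eq:h1} follows.

For fixed $x$, the coordinate $z_a=d_t(x,a)$ is linear in $t$, and $\partial_Sz_a\in\{0,\frac12\}$. Thus $|\partial_S\varphi_x|\le K$. Moreover, $\sum_St_S(\partial_Sz_a)^2=z_a/2$. The Cauchy--Schwarz inequality now gives
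\begin{align*}
|\cL\varphi_x|&\le\sum_{a,a'}|\partial_a\partial_{a'}\Phi|\sum_St_S\,\partial_Sz_a\,\partial_Sz_{a'}\\
&\le\tfrac12N_2(\Phi)\le Kp .
\end{align*}
This verifies~\eqref{eq:h2}.

By~\eqref{eq:split} and Lemma~\ref{lem:comparison},
\begin{align*}
W_f(\varphi(\gamma)_+)\le W_f(\varphi(\gamma))\le16K\sqrt{k+4}\;\varepsilon .
\end{align*}
By~\eqref{eq:ext2}, $\varphi(\gamma)_+\to u$ as $\delta\to0$. The function $W_f$ is continuous by~\eqref{eq:width}, so $W_f(u)\le16K\sqrt{k+4}\,\varepsilon$. This bound is trivial for $u=0$.

For a general $1$-Lipschitz $u$, both $u_+$ and $u_-$ are $1$-Lipschitz and supported in $\supp u$. Apply the preceding bound to each of them with $k=\dim(\supp u)$, and use~\eqref{eq:split}. This proves~\eqref{eq:main} with $C=64K$.

\emph{Proof of Part 2).} For $u=d(x,\cdot)$, we have
\begin{align*}
\sum_{S\not\ni x}\gamma(S)\one_S=u,\qquad\sum_{S\ni x}\gamma(S)\one_S=\one_V-u .
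\end{align*}
By~\eqref{eq:shift}, \eqref{eq:width}, and the subadditivity and positive homogeneity of $\hat g$,
\begin{align*}
W_f(u)=\hat g(u)+\hat g(\one_V-u)\le\sum_{S\in\cF}\gamma(S)g(S)\le\varepsilon .
\end{align*}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\emph{Proof of Part 1).} Let $f(S)=\min(1,|S\cap\{x,y\}|)$. Both gaps equal $1-\sum_{S\ni x,y}\gamma(S)=d(x,y)$. Moreover, $I_f(A)=1$ if $A$ contains exactly one of $x$ and $y$, and $I_f(A)=0$ otherwise. Hence $W_f(u)=|u(x)-u(y)|$.

\emph{Proof of Part 2).} We use the matroid and the family of~\cite[Theorem~2.12]{ChekuriUV26}. Write $k=2r$ and take $V=\mathbb F_2^{k+1}$. Let $\cF$ consist of all affine hyperplanes, each with weight $1/(2^{k+1}-1)$. This is a fractional partition of total weight $2$, and
\begin{align*}
d(x,y)=\frac{2^k}{2^{k+1}-1}\ge\frac12\qquad\text{for all }x\ne y .
\end{align*}
Let $f(S)$ be the dimension of the space of restrictions to $S$ of polynomials over $\mathbb F_2$ of degree at most $r$. This is a binary matroid rank function. Counting multilinear monomials gives $f(V)=2^k$ and, for every hyperplane $H$,
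\begin{align*}
f(H)=\sum_{j=0}^r\binom kj=\frac12\bigg(2^k+\binom kr\bigg).
\end{align*}
The complement of a hyperplane is a hyperplane, so both gaps equal $\varepsilon=\binom kr\le2^k/\sqrt{k+1}$.

Let $A$ be the set of vectors of Hamming weight at most $r$. When monomials and points are ordered by the size of their supports, the evaluation matrix on $A$ is unitriangular. Thus $f(A)=2^k$. The set $A^{\mathrm c}$ is the translate of $A$ by the all-ones vector, so also $f(A^{\mathrm c})=2^k$. Hence $I_f(A)=2^k$.

The function $u=\frac12\one_A$ is $1$-Lipschitz. Its support consists of $2^k$ equidistant points and has dimension $k$. Finally, $W_f(u)=2^{k-1}\ge\frac12\sqrt{k+1}\,\varepsilon$.

\section{Proofs of the Corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:bases}]
Every base satisfies
\begin{align}\label{eq:interval}
f(V)-f(A^{\mathrm c})\le b(A)\le f(A),
\end{align}
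and this interval has length $I_f(A)$. Part~1) follows by applying~\eqref{eq:main} to the $1$-Lipschitz function $\sigma_A\one_A$.

For part~2), Kantorovich--Rubinstein duality states that $\mathrm{EMD}(b,b')$ is the maximum of $\langle b-b',u\rangle$ over $1$-Lipschitz $u$. Since $(b-b')(V)=0$, \eqref{eq:interval} gives
\begin{align*}
\langle b-b',u\rangle=\int_{-\infty}^\infty(b-b')(\{u>r\})\,dr\le W_f(u).
\end{align*}
Now apply~\eqref{eq:main} and $\dim(\supp u)\le\dim(V)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Put $\Lambda=C\sqrt{1+k}$. Let $P$ be a maximal subset of $V$ whose pairwise distances exceed $r/4$. By~\eqref{eq:packing}, a closed ball of radius $r$ contains at most $16^k$ points of $P$. Greedy coloring therefore splits $P$ into classes $P_1,\dots,P_m$, with $m\le16^k$, such that distinct points of the same class are more than $r$ apart.

For $T\subseteq P_c$, let $T^\tau$ be the union of the closed balls of radius $\tau$ around the points of $T$. If $T\ne\emptyset$, applying~\eqref{eq:main} to the distance from $T$ gives
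\begin{align*}
\int_{r/4}^{r/2}I_f(T^\tau)\,d\tau\le\Lambda\varepsilon ,
\end{align*}
and this is trivial for $T=\emptyset$. Averaging over a uniformly random $T\subseteq P_c$, we find $\tau_c\in[r/4,r/2]$ with $\E\,I_f(T^{\tau_c})\le4\Lambda\varepsilon/r$.

The balls of radius $\tau_c$ around the points of $P_c$ are disjoint. Hence $T\mapsto I_f(T^{\tau_c})$ is a nonnegative submodular function. The maximum of such a function is at most four times its mean over a uniformly random set~\cite{FeigeMV11}. Thus
\begin{align}\label{eq:class}
I_f(T^{\tau_c})\le16\Lambda\varepsilon/r\qquad\text{for all }T\subseteq P_c .
\end{align}

From each ball of class $c$, remove all the balls of earlier classes. The nonempty sets that remain have diameter at most $r$. They partition $V$, because every point is within $r/4$ of $P$. Any union of these blocks has the form $U_1$, where $U_{m+1}=\emptyset$ and
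\begin{align*}
U_c=T_c^{\tau_c}\cup\big(U_{c+1}\setminus P_c^{\tau_c}\big)
\end{align*}
for suitable sets $T_c\subseteq P_c$. Since $I_f$ is nonnegative, submodular, and invariant under complementation, both $I_f(A\cup B)$ and $I_f(A\setminus B)$ are at most $I_f(A)+I_f(B)$. By~\eqref{eq:class}, $I_f(U_c)\le I_f(U_{c+1})+32\Lambda\varepsilon/r$. Summing over $c$ completes the proof.
\end{proof}

\begin{proof}[Proofs of Corollaries~\ref{cor:entropy} and~\ref{cor:det}]
For an admissible chain, $u=\sum_jc_j\one_{A_j}$ is $1$-Lipschitz and supported in $A_m$. Apply~\eqref{eq:chain} and~\eqref{eq:main} to $f(S)=H(X_S)$ and to $f(S)=\log|M(S)|$, respectively. Both functions are submodular~\cite{MadimanT10}; the second is twice the differential entropy of a Gaussian vector with covariance $M$, up to a modular function.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matroid}]
The vectors $\one_B$ and $\one_{B'}$ are bases of the rank function. The transport plans from $\one_{B\setminus B'}$ to $\one_{B'\setminus B}$ are doubly stochastic matrices. By Birkhoff's theorem, some optimal plan is a bijection. The claim follows from part~2) of Corollary~\ref{cor:bases}.
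\end{proof}

\end{document}
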